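# Optimal Learning Rates for Open-Set Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *open-set learning* (OSL), a classifier trained on known classes must also recognize samples from classes it has never seen. Fang et al. (2021) bounded the estimation error by a term close to $O_p(1/\sqrt n)$ plus a bias term. They asked whether their realization assumption can be weakened and whether faster rates exist.

We determine the best exponent on realizable domains, for every hypothesis space of finite Natarajan dimension and every auxiliary distribution $U$. If the unknown classes have a density in $L^q(U)$ with $q>1$, the exponent is $\theta/(\theta+\rho)$, where $\theta=1-1/q$ and $\rho\in[0,1]$ is a new parameter, the *star dimension*. The only exceptions are certain discrete spaces, which are learned exponentially fast. Under absolute continuity alone there is a dichotomy: either every rate slower than $1/n$ is attainable, or no rate is. Under the assumptions of Fang et al., we remove the bias term and obtain zero risk on unknown classes, at a cost of $O(1/n)$ over closed-set learning.

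## 1. Introduction

Closed-set learning has a precise theory of rates. For a hypothesis space of finite dimension, the worst-case estimation error is of order $1/\sqrt n$, and of order $1/n$ when some hypothesis is perfect. Much less is known when the test data contain classes that were absent from training.

Fang et al. (2021) approached this problem through an auxiliary distribution $U$. Let $r$ be the density of the known classes with respect to $U$. For a fixed domain, their Theorem 5 bounds the estimation error by

$$
c\big(\max\{1,\beta/\tau\}+\beta\big)\,O_p\big(n^{-(1-\delta)/2}\big)+4(1-\alpha)c\beta\,U(0<r\le 2\tau). \tag{1}
$$

Here $c$ bounds the loss, $\alpha$ and $\beta$ weight the unknown classes, $\tau$ is a threshold, and $0<\delta<1$. Their Theorem 6 is a variant of (1). Both require a realization assumption and require $r$ to lie in a Gaussian RKHS. For fixed $\tau$, the second term does not decrease with $n$.

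We keep their setting: a fixed domain dominated by $U$, and a hypothesis space of finite Natarajan dimension. We ask *which rate can replace (1), and for which hypothesis spaces*. The answer depends on *stars*, sets of hypotheses in which each member rejects a region that all the others classify alike. Our contributions are the following.

- Under fewer assumptions than (1), we obtain expected estimation error $O(1/\sqrt n)$ with no bias term, and $O(1/n)$ on realizable domains (Theorem 3).
- We find the optimal exponent on realizable domains for every hypothesis space, every $U$ and every $q$ (Theorem 4). With noisy labels, we give a necessary and sufficient condition for rates close to $1/\sqrt n$ (Theorem 5).
- For half-spaces in a cube in $\mathbb R^m$, $m\ge2$, we show that the exponent is exactly $(m+1)/(2m)>1/2$ when the unknown classes have a bounded density. Under absolute continuity alone, no rate is attainable (Theorem 6).

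## 2. Related Works

**Open-Set Learning Theory.** Fang et al. (2022) proved impossibility results for out-of-distribution detection. They also obtained rates close to $1/\sqrt n$ for realizable domains whose density is bounded above and below. Garov and Chaudhuri (2025) studied uniform and non-uniform learnability under geometric and Hölder conditions. Neither work identifies the optimal rate of a given hypothesis space.

**Learning from Positive Samples.** With one known class, OSL is learning from positive samples. Its distribution-free theory rests on the closure algorithm and the one-centered star number (Natarajan, 1987; Kivinen, 1995; Hanneke, 2024). Ben-David et al. (2026) treat proper learners.

The closest quantitative result is due to Lee, Mehrotra and Zampetakis (2026). If the test distribution gives every set $E$ mass $O(U(E)^\theta)$, they learn any VC class at rate $\tilde O(n^{-\theta/2})$. For $\theta=1$, an additional density lower bound gives $\tilde O(1/n)$. We assume no such lower bound, and our exponent is strictly larger than $\theta/2$ unless $\theta=\rho=1$. Their learner needs only samples from $U$, whereas ours knows $U$.

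**Distribution-Dependent Rates.** Bousquet et al. (2021) and Hanneke and Moran (2026) classified closed-set rates whose constants may depend on the distribution. Only finitely many rates occur there, whereas OSL has a continuum of exponents.

**Origins of the Techniques.** Our stars are a labeled, scale-sensitive form of those of Hanneke and Yang (2015). Passing to countable covers follows non-uniform learning (Benedek and Itai, 1994) and packing dimension (Tricot, 1982). Theorem 1(a) adapts the closure algorithm. Theorem 1(b) rejects where a committee disagrees, as in Goldwasser et al. (2020). Its $1/\epsilon$ bound is the greedy argument used there and by Lee et al., and its star bound uses sampling in the manner of Clarkson (1995). Our lower bounds combine the Baire argument of the uniform boundedness principle with a theorem of Adams and Nobel (2012).

## 3. Theoretical Analysis of OSL

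This section fixes the notation and states the results. The proofs are in Appendices A–E.

### 3.1. Problem Setting and Concepts

Let $\mathcal X\subset\mathbb R^m$ be a Borel set with a known probability measure $U$. The labels are $\mathcal Y=\{1,\dots,C+1\}$, where $C+1$ stands for all unknown classes. A classifier is a Borel map $h:\mathcal X\to\mathcal Y$, and its *rejection region* is $B_h=\{h=C+1\}$.

We write $h^E$ for the classifier equal to $C+1$ on $E$ and to $h$ elsewhere. The map $\phi$ merges all known labels into one. Throughout, $\mathcal H$ is a set of classifiers with finite Natarajan dimension $d$, and $K$ denotes constants depending only on $d$ and $C$.

**Definition 1 (Domain).** A domain is a pair $P=(P_k,P_u)$ of distributions on $\mathcal X\times\{1,\dots,C\}$ and on $\mathcal X$. The input marginal of $P_k$ and the distribution $P_u$ are absolutely continuous with respect to $U$. For $1\le q\le\infty$, $P$ is a *$q$-domain* if $g=dP_u/dU\in L^q(U)$. We put $\theta=1-1/q$.

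Every domain is a $1$-domain. We abbreviate $P_k(X\in E)$ to $P_k(E)$. The loss $\ell:\mathcal Y^2\to[0,c]$ vanishes exactly on the diagonal. For a fixed $0<\alpha<1$, define

$$
R_{P,k}(h)=\mathbb E_{P_k}\ell(h(X),Y),\qquad R_{P,u}(h)=\mathbb E_{P_u}\ell(h(X),C+1),
$$

$$
R_P^\alpha=(1-\alpha)R_{P,k}+\alpha R_{P,u},\qquad \mathcal E_P(h)=\max\Big\{0,\ R_P^\alpha(h)-\inf_{\mathcal H}R_P^\alpha\Big\}.
$$

We call $\mathcal E_P$ the *estimation error*. We also use

$$
\operatorname{er}_P(h)=P_k(h(X)\ne Y)+P_u(h(X)\ne C+1).
$$

A domain is *separated* by $h^*\in\mathcal H$ if $P_k(B_{h^*})=0$ and $P_u(B_{h^*})=1$. The known labels may then be arbitrarily noisy. It is *realized* by $h^*\in\mathcal H$ if $\operatorname{er}_P(h^*)=0$. On realizable domains, $\mathcal E_P$ and $\operatorname{er}_P$ agree up to factors depending only on $\ell$ and $\alpha$.

**Definition 2 (Attainable Rate).** An algorithm maps a sample $S\sim P_k^n$ measurably to a classifier $\hat h_n$. A positive sequence $a_n\to0$ is *attainable* on a set of domains if one algorithm has $\mathcal E_P(\hat h_n)=O_p(a_n)$ for every $P$ in the set.

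Algorithms may be randomized and may output classifiers outside $\mathcal H$. Our lower bounds therefore allow any number of auxiliary samples from $U$.

### 3.2. Stars and Star Dimension

For a finite set $G$ of classifiers, let $D(G)$ be the set of points where some member of $G$ rejects or two members disagree. We set $D(\emptyset)=\emptyset$.

**Definition 3 (Star).** The *petal* of $h$ in $G$ is $B_h\setminus D(G\setminus\{h\})$. On it, $h$ rejects and all other members give one common known label. For $\epsilon\ge0$, $G$ is an *$\epsilon$-star* if every petal has $U$-mass greater than $\epsilon$. Let $s_{\mathcal F}(\epsilon)$ be the supremum of the sizes of $\epsilon$-stars in $\mathcal F$.

Petals are disjoint. Since $D$ is monotone, subsets of $\epsilon$-stars are $\epsilon$-stars. Hence

$$
s_{\mathcal F}(\epsilon)\le1/\epsilon,\qquad s_{\mathcal F\cup\mathcal F'}\le s_{\mathcal F}+s_{\mathcal F'},\qquad s_{\mathcal F}(0)=\sup_{\epsilon>0}s_{\mathcal F}(\epsilon). \tag{2}
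$$

**Definition 4 (Star Dimension).** A number $\sigma\ge0$ is *admissible* if $\mathcal H$ is a countable union of families $\mathcal F$ with

$$
\kappa_\sigma(\mathcal F):=\sup_{0<\epsilon\le1}\epsilon^\sigma s_{\mathcal F}(\epsilon)<\infty .
$$

The *star dimension* $\rho(\mathcal H)$ is the infimum of the admissible numbers. The space $\mathcal H$ is *countably star-finite* if $0$ is admissible.

By (2), $\rho(\mathcal H)\in[0,1]$. One degenerate case needs a name. Let $\mathcal H_*=\{h\in\mathcal H:0<U(B_h)<1\}$, the set of hypotheses that realize some domain.

**Definition 5 (Discrete Space).** $\mathcal H$ is *discrete* if both of the following hold.

1. $\mathcal H_*$ is countable up to equality $U$-almost everywhere.
2. For every realizable $P$ there is $\eta>0$ such that every $h\in\mathcal H$ with $P_k(h(X)\ne Y)<\eta$ has $P_k(B_h)=0$.

The family $\mathcal H\setminus\mathcal H_*$ has $s(0)\le1$, and so does any family of almost everywhere equal hypotheses. Thus discrete spaces are countably star-finite.

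### 3.3. Construction of Rejection Regions

For $\mathcal F\subset\mathcal H$, fix a countable subset $\mathcal F^\circ$ that is dense for the distance $U(h\ne h')$. It exists because $L^1(U)$ is separable. Let $V$ be the set of members of $\mathcal F^\circ$ that label $S$ correctly. Define

$$
\hat B_0=\bigcup_{h\in V}B_h,\qquad \hat B_\epsilon=D(G)\quad(0<\epsilon<1),
$$

where the *committee* $G$ is a smallest finite subset of $V$ such that

$$
U(B_h\setminus D(G))\le2\epsilon\quad\text{for all }h\in V. \tag{3}
$$

Ties are broken by a fixed enumeration, so both constructions are measurable.

**Theorem 1.** *Let $P$ be realized by $h^*\in\mathcal F$.*

*(a) Almost surely $P_u(\hat B_0)=1$. Moreover, $\mathbb E\,P_k(\hat B_0)\le s_{\mathcal F}(0)/(n+1)$.*

*(b) For $0<\epsilon<1$, a committee exists, and almost surely $U(B_{h^*}\setminus\hat B_\epsilon)\le2\epsilon$. With probability at least $1-\delta$,*

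$$
P_k(\hat B_\epsilon)\le K\min\Big\{\frac1\epsilon,\ s_{\mathcal F}(\epsilon)\log\frac2\epsilon\Big\}\frac{\log(en/\delta)}{n}.
$$

By Hölder's inequality, part (b) also gives

$$
P_u(\mathcal X\setminus\hat B_\epsilon)\le\|g\|_q(2\epsilon)^\theta. \tag{4}
$$

### 3.4. From Rates to Stars

Theorem 1 shows that small stars give fast rates. The next theorem is a converse, even though its hypothesis has no uniformity over domains.

**Theorem 2.** *Let $0<a_n\to0$. Suppose one algorithm satisfies $\Pr(\operatorname{er}_P(\hat h_n)\le a_n)\to1$ on every realizable $q$-domain. Then $\mathcal H$ is a countable union of families $\mathcal F$, each with a constant $M$ such that*

$$
s_{\mathcal F}(\epsilon)\le2+16na_n\qquad\text{whenever } n\ge M,\quad 0<\epsilon\le1,\quad \epsilon^\theta\ge Ma_n .
$$

### 3.5. Main Theoretical Results

We first improve (1) under its own assumption.

**Assumption 1 (Realization for Unknown Classes).** $P$ is separated by some $h^*\in\mathcal H$ such that $h^{B_{h^*}}\in\mathcal H$ for every $h\in\mathcal H$.

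The hypotheses of (1) imply this. Their auxiliary marginal dominates $P_X$ and has a density with respect to $U$, so $P$ is a domain in our sense. Their realization assumption then supplies $h^*$.

**Theorem 3 (Estimation Error under Realization).** *There is a region $\hat B$, computed from the training inputs, with the following property. If $P$ satisfies Assumption 1 and $\hat h_0$ is any classifier trained on $S$, then $\hat h=\hat h_0^{\hat B}$ satisfies*

$$
R_{P,u}(\hat h)=0\ \text{ a.s.},\qquad R_{P,k}(\hat h)\le R_{P,k}(\hat h_0)+cP_k(\hat B),\qquad \mathbb E\,P_k(\hat B)\le\frac{d+1}{n+1}.
$$

*With empirical risk minimization for $\hat h_0$, this gives $\mathbb E\,\mathcal E_P(\hat h)\le Kc/\sqrt n$. If $P$ is also realizable, the one-inclusion predictor gives $\mathbb E\,\mathcal E_P(\hat h)\le Kc/n$.*

**Remark 1.** These bounds hold for every $n$, uniformly in $P$ and $\alpha$, with no smoothness condition on $r$. With empirical risk minimization, $\hat h$ is a pointwise limit of members of $\mathcal H$. It lies in $\mathcal H$ if $\mathcal H$ is closed under such limits. Otherwise it may be improper, unlike the estimator in (1).

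We now drop Assumption 1. The following is the central result.

**Theorem 4 (Optimal Rates for OSL).** *Consider the realizable $q$-domains.*

*(a) If $\mathcal H$ is discrete, one algorithm has, on each domain, $\mathcal E_P(\hat h_n)=0$ except with probability exponentially small in $n$. If $\mathcal H$ is not discrete, no algorithm has $\mathcal E_P(\hat h_n)=o_p(1/n)$ on all these domains, even for $q=\infty$.*

*(b) Let $q=1$. If $\mathcal H$ is countably star-finite, every rate $\omega_n/n$ with $\omega_n\to\infty$ is attainable. Otherwise no rate is attainable, although one algorithm has $\mathcal E_P(\hat h_n)\to0$ in probability on every domain.*

*(c) Let $1<q\le\infty$, and suppose $\mathcal H$ is not discrete. Put*

$$
a^*=\frac{\theta}{\theta+\rho(\mathcal H)} .
$$

*Then $n^{-a}$ is attainable for every $0<a<a^*$ and for no $a>a^*$.*

With noisy labels, rates no faster than $1/\sqrt n$ depend only on the rejection regions.

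**Theorem 5 (Noisy Labels).** *Let $\ell$ be the zero-one loss and let $n^{-1/2}\le a_n\to0$. Then $a_n$ is attainable for $\mathcal H$ on the separated $q$-domains if and only if it is attainable for $\phi\circ\mathcal H$ on its realizable $q$-domains. The "if" direction holds for every loss.*

*In particular, all rates $n^{-a}$ with $0<a<1/2$ are attainable on the separated $q$-domains if and only if*

- *$\phi\circ\mathcal H$ is countably star-finite, when $q=1$;*
- *$\rho(\phi\circ\mathcal H)\le\theta$, when $q>1$.*

## 4. A Star-Guided OSL Algorithm

The algorithm for Theorem 4(b) and (c) takes an admissible $\sigma$ and a sequence $\omega_n\to\infty$. For $q=1$ we require $\sigma=0$. By (2), $\mathcal H$ is the union of an increasing sequence $\mathcal F_1\subset\mathcal F_2\subset\cdots$ with $\kappa_\sigma(\mathcal F_j)<\infty$.

**Step 1 (Closed-Set Classifier).** Train the one-inclusion predictor $\hat h_0$ on $S$.

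**Step 2 (Select a Family).** Take $\mathcal F=\mathcal F_j$ for the largest $j\le n$ with $\kappa_\sigma(\mathcal F_j)\le\omega_n$, or $j=1$ if there is none.

**Step 3 (Select a Scale).** Set $\epsilon=0$ if $q=1$, and $\epsilon=(n+1)^{-1/(\theta+\sigma)}$ otherwise.

**Step 4 (Reject).** Build $\hat B_\epsilon$ from $\mathcal F$ and output $\hat h_0^{\hat B_\epsilon}$.

The algorithm estimates no density ratio and uses neither $\alpha$ nor $\|g\|_q$.

## 5. Examples and Results

We take $C=1$, so a hypothesis is determined by its rejection region.

**Theorem 6.** *(a) Let $U$ be uniform on $[-2,2]^m$, $m\ge2$, and let the rejection regions be the open half-spaces. Then $\rho=(m-1)/(m+1)$.*

*(b) For half-planes, there is an absolutely continuous $U$ with $\rho=1$.*

*(c) Let $U$ be uniform on $[0,1]$, and let the rejection regions be the nonempty open intervals. On the realizable $1$-domains, every rate $\omega_n/n$ with $\omega_n\to\infty$ is attainable, but $1/n$ is not.*

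Theorem 4 and part (a) give the following optimal exponents for half-spaces.

| Density of unknown classes | Dimension $2$ | Dimension $m$ |
|---|---|---|
| bounded | $3/4$ | $(m+1)/(2m)$ |
| in $L^2(U)$ | $3/5$ | $(m+1)/(3m-1)$ |
| in $L^1(U)$ | no rate | no rate |

Part (b) shows that the choice of $U$ matters, since it lowers the exponent $3/4$ to $1/2$. Part (c) shows that $\omega_n$ cannot be removed from Theorem 4(b).

## 6. Discussion

**Relation with the Questions of Fang et al.** Their first three questions ask for a weaker assumption, for what happens without Assumption 1, and for agnostic learnability and fast rates.

On separated domains with the zero-one loss, Theorem 5 answers the first two. The exact replacement for the closure requirement is that $\phi\circ\mathcal H$ be countably star-finite, and without this no rate exists. Theorem 3 gives agnostic PAC learnability under Assumption 1. On realizable domains, Theorem 4 shows that an exponent above $1/2$ is attainable exactly when $\mathcal H$ is countably star-finite ($q=1$) or $\rho(\mathcal H)<\theta$ ($q>1$).

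**Remaining Problems.**

1. Theorem 4(c) determines the exponent, but not the subpolynomial factors.
2. Among countably star-finite spaces, we do not characterize those that attain exactly $1/n$.
3. With noisy labels, we do not classify rates faster than $1/\sqrt n$.
4. We do not treat overlapping known and unknown classes, where learning can be impossible (Fang et al., 2022).

## 7. Conclusion and Future Work

On realizable domains, the optimal exponent of OSL is set by the integrability of the unknown classes and the star dimension of the hypothesis space. Under the realization assumption, recognizing unknown classes adds only $O(1/n)$ to the closed-set error. Our algorithms are information-theoretic, and computing small committees efficiently is a natural next step.

## Appendix A: Basic Tools

We write $\mathrm{TV}$ for total variation distance, and use $\mathrm{TV}(Q^n,Q'^n)\le n\,\mathrm{TV}(Q,Q')$. Distributions on $\mathcal X$ are identified with their $U$-densities.

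**Lemma 1.** *If $P$ is realized by $h^*\in\mathcal F$, then almost surely $V$ contains a sequence $h_i$ with $U(h_i\ne h^*)\to0$.*

*Proof.* By density and absolute continuity, choose $h_i\in\mathcal F^\circ$ with $U(h_i\ne h^*)\to0$ and $\sum_iP_k(h_i\ne h^*)<\infty$. By Borel–Cantelli, almost surely all but finitely many $h_i$ label the finite sample $S$ correctly. ∎

By Natarajan's lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4), $\mathcal H$ induces at most $l^d(C+1)^{2d}$ labelings of $l$ points. So the level sets $\{h=y\}$ and the error sets $\{(x,y):h(x)\ne y\}$ form classes of VC dimension at most $K$. The following published results therefore apply.

**(F1)** Empirical risk minimization over $\mathcal H^\circ$ has $\mathbb E R_{P,k}(\hat h_0)-\inf_{\mathcal H}R_{P,k}\le Kc/\sqrt n$. This follows from the expected uniform deviation bound for VC classes (Devroye and Lugosi, 2001, Chapters 3–4), applied to each pair of predicted and true labels. The infima over $\mathcal H^\circ$ and $\mathcal H$ agree by density.

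**(F2)** For a countable subfamily of $\mathcal H$, with probability at least $1-\delta$, every member that labels $S$ correctly has $P_k(h(X)\ne Y)\le K\log(en/\delta)/n$ (Blumer et al., 1989).

**(F3)** For $0<\epsilon<1$, every subset of $\mathcal H$ contains an $\epsilon$-cover of itself for the distance $U(B_h\triangle B_{h'})$, of size at most $(2/\epsilon)^K$ (Haussler, 1995).

**(F4)** On realizable domains, the one-inclusion predictor has $\mathbb E\,P_k(\hat h_0(X)\ne Y)\le K/n$. Here we apply the binary predictor of Haussler et al. (1994) to $\{\mathbf 1[h=y]:h\in\mathcal H^\circ\}$ for each known $y$, and output the first label claimed, or $1$ if there is none. Samples are almost surely realizable by Lemma 1.

**(F5)** For a VC class $\mathcal C$ of measurable sets and $\epsilon>0$, there is a finite measurable partition with the following property. For every $E\in\mathcal C$, the cells meeting both $E$ and its complement in positive $U$-measure have total mass at most $\epsilon$ (Adams and Nobel, 2012, Theorem 1).

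Finally, $\inf_{\mathcal H}R^\alpha_P\ge(1-\alpha)\inf_{\mathcal H}R_{P,k}$. Hence, for every classifier $h$ and set $E$,

$$
\mathcal E_P(h^E)\le\max\Big\{0,\ R_{P,k}(h)-\inf_{\mathcal H}R_{P,k}\Big\}+cP_k(E)+cP_u(\mathcal X\setminus E). \tag{5}
$$

## Appendix B: Proof of Theorem 1

**Part (a).** Lemma 1 gives $U(B_{h^*}\setminus\hat B_0)=0$ almost surely, so $P_u(\hat B_0)=1$.

Draw $n+1$ samples $(x_i,y_i)$. Let $I$ be the set of indices $i$ such that $x_i$ lies in the region $\hat B_0$ built from the other $n$ samples. For $i\in I$, choose $h_i\in\mathcal F^\circ$ that rejects $x_i$ and labels all other samples correctly. These hypotheses are distinct, and $x_i$ lies in the petal of $h_i$ in $\{h_j:j\in I\}$.

The finite subsets of $\mathcal F^\circ$ have only countably many petals. Almost surely, no sample falls in one of $U$-measure zero. So $\{h_j:j\in I\}$ is a $0$-star, and $|I|\le s_{\mathcal F}(0)$. By exchangeability, $\mathbb E\,P_k(\hat B_0)=\mathbb E|I|/(n+1)$, which proves (a).

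**Part (b), Step 1.** Start from $G=\emptyset$. While some $h\in V$ violates (3), add it to $G$. Each addition raises $U(D(G))$ by more than $2\epsilon$. So a committee exists and has size at most $1/(2\epsilon)$.

**Step 2.** Put $s=s_{\mathcal F}(\epsilon)$ and let $T\subset V$ be finite and nonempty. Draw $h_0,\dots,h_{2s}$ independently and uniformly from $T$. Call an index $i$ *exposed* if

$$
U\big(B_{h_i}\setminus D(\{h_j:j\ne i\})\big)>\epsilon .
$$

The hypotheses with exposed indices are distinct and form an $\epsilon$-star, so there are at most $s$ of them. By symmetry, index $0$ is exposed with probability at most $s/(2s+1)<1/2$. Hence some $G'\subset T$ of size at most $2s$ satisfies $U(B_h\setminus D(G'))\le\epsilon$ for more than half of the $h\in T$.

Apply this to an $\epsilon$-cover $V'\subset V$ from (F3), then to the members of $V'$ that remain, and so on. None remains after $1+\log_2|V'|$ rounds. Let $G$ be the union of the chosen sets. Then $U(B_h\setminus D(G))\le\epsilon$ for $h\in V'$, which implies (3) on $V$. So the smallest committee has size at most $Ks\log(2/\epsilon)$.

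**Step 3.** Lemma 1 and (3) give $U(B_{h^*}\setminus\hat B_\epsilon)\le2\epsilon$ almost surely. If $x\in D(G)$ and $y$ is any known label, some member of $G$ errs on $(x,y)$. Thus

$$
P_k(\hat B_\epsilon)\le\sum_{h\in G}P_k(h(X)\ne Y).
$$

Now apply (F2) and the size bounds of Steps 1 and 2. ∎

## Appendix C: Proof of Theorem 2

The first lemma provides training distributions that many hypotheses share.

**Lemma 2.** *There is a countable set $\mathcal D$ of distributions on $\mathcal X\times\{1,\dots,C\}$, with input marginals dominated by $U$, such that the following holds. If $h\in\mathcal H$ and the density $f$ vanishes on $B_h$, then the law of $(X,h(X))$, $X\sim f$, is a total variation limit of members of $\mathcal D$ on which $h$ has zero error.*

*Proof.* Apply (F5) to the level sets. This gives finite partitions $\pi_l$ such that, for every $h$, the cells on which $h$ is not almost everywhere constant have total mass at most $1/l$.

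Fix a countable $L^1$-dense set of probability densities. Let $\mathcal D$ contain every distribution obtained by conditioning one of them on a union of cells of some $\pi_l$ and giving each cell one known label.

Given $h$ and $f$, let $A_l$ be the union of the cells of $\pi_l$ on which $h$ equals one known label almost everywhere. Then $U(\mathcal X\setminus(B_h\cup A_l))\le1/l$. Choose $f_l\to f$ from the dense set. Then $f_l\mathbf 1_{A_l}\to f$ in $L^1$. Normalize these functions and label the cells as $h$ does. ∎

**Lemma 3.** *Under the hypothesis of Theorem 2, $\mathcal H_*$ is a countable union of families $\mathcal F$, each with an integer $N\ge1$ and a distribution $Q_0\in\mathcal D$, such that the following holds. Every $h\in\mathcal F$ realizes a domain $(Q_0,g_h)$ with $\|g_h\|_q\le N$. Moreover,*

$$
\Pr\big(\operatorname{er}_P(\hat h_n)\le a_n\big)\ge3/4\quad\text{for all }n\ge N \tag{6}
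$$

*for every $P=(Q,g)$ realized by $h$ with $\mathrm{TV}(Q,Q_0)\le1/N$ and $\|g-g_h\|_q\le2/N$.*

*Proof.* Fix $h\in\mathcal H_*$. The $q$-domains realized by $h$ correspond to pairs $(f,g)$ of probability densities with $f=0$ on $B_h$, $g=0$ off $B_h$, and $g\in L^q$. These pairs form a nonempty closed subset $\Omega_h$ of $L^1\times L^q$, which we equip with the maximum of the two norms.

Let $E_N\subset\Omega_h$ be the set where (6) holds. The sets $E_N$ increase and cover $\Omega_h$.

Each $E_N$ is closed. Indeed, let $P_i\in E_N$ converge to $P$, and put $\zeta_i=\|f_i-f\|_1+\|g_i-g\|_1\to0$. On every classifier, $|\operatorname{er}_{P_i}-\operatorname{er}_P|\le\zeta_i$. For fixed $n\ge N$ and $S\sim P_k^n$, this gives

$$
\Pr\big(\operatorname{er}_P(\hat h_n)\le a_n+\zeta_i\big)\ge3/4-n\zeta_i .
$$

Letting $i\to\infty$ shows $P\in E_N$.

By Baire's theorem, some $E_{N_0}$ contains a ball of $\Omega_h$, with center $(f_h,g_h)$ and radius $\zeta>0$. By Lemma 2, there is $Q_0\in\mathcal D$ on which $h$ has zero error and whose input density is within $\zeta/2$ of $f_h$. Choose an integer $N\ge\max\{N_0,\|g_h\|_q\}$ with $2/N<\zeta/2$. Then $(Q_0,N)$ has the stated property for $h$.

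There are countably many pairs $(Q_0,N)$. Group the hypotheses by their pair. ∎

*Proof of Theorem 2.* The family $\mathcal H\setminus\mathcal H_*$ has $s(0)\le1$. It remains to treat a family $\mathcal F$ from Lemma 3.

Choose $M\ge2N^2$ so that $3+16na_n\le4n/N$ for all $n\ge M$. This is possible because $a_n\to0$. Let $n\ge M$, $0<\epsilon\le1$ and $\epsilon^\theta\ge Ma_n$. If the claimed bound fails, then $\mathcal F$ contains an $\epsilon$-star $h_1,\dots,h_s$ with

$$
2+16na_n<s\le4n/N .
$$

**Step 1.** Let $\mu_i$ be $U$ conditioned on the petal of $h_i$. Then $\|\mu_i\|_q\le\epsilon^{-\theta}$. Let $\nu_i$ be $\mu_i$ labeled by the common value of the $h_j$ with $j\ne i$. Put $b=1/(4n)$ and $\lambda=\epsilon^\theta/N^2$, and define

$$
Q=(1-sb)Q_0+b\sum_j\nu_j,\qquad Q_i=Q+b(Q_0-\nu_i),\qquad g_i=(1-\lambda)g_{h_i}+\lambda\mu_i .
$$

The domain $P_i=(Q_i,g_i)$ is realized by $h_i$. Also,

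$$
\mathrm{TV}(Q_i,Q_0)\le sb\le1/N,\qquad\|g_i-g_{h_i}\|_q\le\lambda(N+\epsilon^{-\theta})\le2/N .
$$

So (6) applies to $P_i$.

**Step 2.** Run the algorithm on $S\sim Q^n$. Let $A_i$ be the event $\operatorname{er}_{P_i}(\hat h_n)\le a_n$, and let $Z$ count the events $A_i$ that occur. Since $\mathrm{TV}(Q^n,Q_i^n)\le nb=1/4$, each $A_i$ has probability at least $1/2$. Thus $\mathbb EZ\ge s/2$.

**Step 3.** On $A_j$ we have $\lambda\,\mu_j(\hat h_n\ne C+1)\le a_n\le\lambda/2$. Hence $\mu_j(B_{\hat h_n})\ge1/2$. If $Z\ge1$, choose $i$ such that $A_i$ occurs. Then

$$
a_n\ge Q_i(B_{\hat h_n})\ge b\sum_{j\ne i}\mu_j(B_{\hat h_n})\ge\frac{b(Z-1)}2 .
$$

So $Z\le1+8na_n$ always. Step 2 now gives $s\le2+16na_n$, a contradiction. ∎

## Appendix D: Proofs of Theorems 3, 4 and 5

### D.1. Proof of Theorem 3

Let

$$
\mathcal A=\{h\in\mathcal H:\ (h')^{B_h}\in\mathcal H\text{ for all }h'\in\mathcal H\}.
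$$

This family does not depend on $P$. We claim that $s_{\phi\circ\mathcal A}(0)\le d+1$.

Let $\phi\circ h_1,\dots,\phi\circ h_s$ be a $0$-star with $h_i\in\mathcal A$, and pick $x_i$ in the $i$th petal. For $J\subset\{1,\dots,s-1\}$, override $h_s$ by $C+1$ on each $B_{h_i}$ with $i\in J$, one at a time. The result lies in $\mathcal H$. For $i<s$, its value at $x_i$ is $C+1$ if $i\in J$, and is $h_s(x_i)\le C$ otherwise. So $x_1,\dots,x_{s-1}$ are Natarajan-shattered, and $s-1\le d$.

Under Assumption 1, the domain with merged labels is realized by a member of $\phi\circ\mathcal A$. Let $\hat B$ be the region $\hat B_0$ for that family. Theorem 1(a) gives $R_{P,u}(\hat h)=0$ and the bound on $\mathbb E\,P_k(\hat B)$. The bound on $R_{P,k}(\hat h)$ holds because $\ell\le c$. The last two claims follow from (5), (F1) and (F4). ∎

Since $\hat B$ is a countable union of regions $B_h$ with $h\in\mathcal A$, overriding them one at a time also proves the limit statement in Remark 1.

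### D.2. Proof of Theorem 4

**Step 1 (Discrete spaces).** Let $\mathcal F=\mathcal F^\circ$ be an enumerated set of representatives of $\mathcal H_*$. Output the first member of $V$, overridden on $\hat B_0$.

Almost surely $V$ contains the representative of $h^*$. Only finitely many hypotheses precede it, and each of those with positive error under $P_k$ lies in $V$ with exponentially small probability.

Let $\eta$ be as in Definition 5. By (F2), except with exponentially small probability, every $h\in V$ has $P_k(h(X)\ne Y)<\eta$. Then $P_k(\hat B_0)=0$. Since $P_u(\hat B_0)=1$, the first claim of (a) follows.

For Steps 2 and 3, suppose that an algorithm has error $o_p(1/n)$ on all realizable $\infty$-domains. We show that $\mathcal H$ is discrete.

**Step 2 (Countability).** Apply Lemma 3 with $q=\infty$ and $a_n=1/(16n)$. If condition 1 of Definition 5 fails, one of the families contains $h,h'$ that differ on a set of positive measure. After swapping them if needed, there is a set $W$ with $U(W)>0$ on which $h=y\le C$ and $h'=y'\ne y$.

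Let $\mu=U(\cdot\mid W)$ and $b=1/(4n)$, and write $\mu^y$ for $\mu$ with constant label $y$. Define

$$
P=\big((1-b)Q_0+b\mu^y,\ g_h\big),\qquad
P'=\begin{cases}\big((1-b)Q_0+b\mu^{y'},\ g_{h'}\big),&y'\le C,\\ \big(Q_0,\ (1-b)g_{h'}+b\mu\big),&y'=C+1.\end{cases}
$$

These domains are realized by $h$ and $h'$, and (6) applies to both for large $n$. Their sample laws are within $1/4$ in total variation. So, with positive probability, one output has error at most $a_n$ on both. But every classifier has $\operatorname{er}_P+\operatorname{er}_{P'}\ge b>2a_n$, a contradiction.

**Step 3 (The second condition).** Suppose condition 2 fails for a domain realized by $h^*$. Then there are $h_i\in\mathcal H$ with $P_k(B_{h_i})>0$ and $e_i:=P_k(h_i\ne h^*)\to0$. Pass to a subsequence with $\sum_{j>i}e_j<P_k(B_{h_i})$ for all $i$. The sets

$$
W_i=\{x\in B_{h_i}\setminus B_{h^*}:\ h_j(x)=h^*(x)\text{ for all }j>i\}
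$$

have positive $P_k$-mass, and hence positive $U$-mass. Let $\mu_i=U(\cdot\mid W_i)$, and let $\nu_i$ be $\mu_i$ labeled by $h^*$.

Set $Q_1=\nu_1$ and $n_1=1$. Suppose $Q_{j-1}$ is a mixture of $\nu_1,\dots,\nu_{j-1}$. Then $(Q_{j-1},\mu_j)$ is an $\infty$-domain realized by $h_j$. So there is $n_j\ge2n_{j-1}$ such that, on $n_j$ samples from $Q_{j-1}$, the event $\mu_j(B_{\hat h})\ge1/2$ has probability at least $3/4$. Put

$$
b_j=1/(4n_j),\qquad Q_j=Q_{j-1}+b_j(\nu_j-\nu_1).
$$

Since $\sum_{j\ge2}b_j\le1/4$, these are probability distributions. They converge to a limit $Q$ with $\mathrm{TV}(Q,Q_{j-1})\le2b_j$.

On $n_j$ samples from $Q$, the same event has probability at least $3/4-2n_jb_j=1/4$. It implies $Q(B_{\hat h})\ge1/(8n_j)$. The $\infty$-domain $(Q,U(\cdot\mid B_{h^*}))$ is realized by $h^*$, so this contradicts the assumed $o_p(1/n)$ error. Part (a) is proved.

**Step 4 (Upper bounds).** Run the algorithm of Section 4. The selected index tends to infinity. So for all large $n$, the selected family contains $h^*$ and has $\kappa_\sigma\le\omega_n$.

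For $q=1$ and $\sigma=0$, Theorem 1(a), (F4) and (5) give expected error $O(\omega_n/n)$.

For $q>1$, take $\omega_n=\log n$. Theorem 1(b), (4), (F4) and (5) give

$$
\mathcal E_P(\hat h_n)=O_p\Big(\frac{\epsilon^{-\sigma}\log^3n}{n}+\epsilon^\theta\Big)=O_p\big(n^{-\theta/(\theta+\sigma)}\log^3n\big).
$$

Taking $\sigma$ close to $\rho(\mathcal H)$ attains every exponent $a<a^*$.

For the consistency claim in (b), use Theorem 1(b) with $\mathcal F=\mathcal H$ and $\epsilon=(n+1)^{-1/2}$. Then $P_k(\hat B_\epsilon)\to0$ in probability, and $P_u(\mathcal X\setminus\hat B_\epsilon)\to0$ by absolute continuity. Conclude by (F4) and (5).

**Step 5 (Lower bounds).** Let $q=1$ and suppose $a_n$ is attainable. Then Theorem 2 applies to $\sqrt{a_n}$, with $\theta=0$. For each family, fix one $n\ge M$ with $M\sqrt{a_n}\le1$. This bounds $s_{\mathcal F}(\epsilon)$ uniformly in $\epsilon$. So $\mathcal H$ is countably star-finite, which completes (b).

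Let $q>1$ and suppose $n^{-a'}$ is attainable with $a'>a^*$. If $\rho(\mathcal H)=0$, then $a'>1$, contradicting (a). Otherwise choose $a$ with $a^*<a<\min\{1,a'\}$.

Theorem 2 applies to $a_n=n^{-a}$. For small $\epsilon$, take $n=\lceil(M\epsilon^{-\theta})^{1/a}\rceil$. This gives

$$
s_{\mathcal F}(\epsilon)\le2+16n^{1-a}=O\big(\epsilon^{-\theta(1-a)/a}\big).
$$

Larger values of $\epsilon$ are covered by (2). Hence $\rho(\mathcal H)\le\theta(1-a)/a$. This says $a\le a^*$, a contradiction. ∎

### D.3. Proof of Theorem 5

Suppose $a_n$ is attainable for $\phi\circ\mathcal H$. Merging the labels of a separated domain gives a realizable domain for $\phi\circ\mathcal H$. Run the corresponding algorithm and let $E$ be its rejection region. Override the empirical risk minimizer on $E$. By (5) and (F1), the error is $O_p(n^{-1/2}+a_n)=O_p(a_n)$.

Conversely, take a realizable $q$-domain for $\phi\circ\mathcal H$. Attach to the training inputs independent uniform labels from $\{1,\dots,C\}$. This simulates a separated $q$-domain $P$ for $\mathcal H$. For the zero-one loss, every classifier satisfies

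$$
R_{P,k}(h)=1-\frac1C+\frac{P_k(B_h)}C .
$$

The separating hypothesis is therefore optimal, and

$$
\mathcal E_P(h)=\frac{1-\alpha}{C}P_k(B_h)+\alpha P_u(\mathcal X\setminus B_h).
$$

So if $\hat h_n$ attains $a_n$ on separated domains, then $\phi\circ\hat h_n$ attains $a_n$ on the original domain.

The last assertion follows from Theorem 4 applied to $\phi\circ\mathcal H$, since $\theta/(\theta+\rho)\ge1/2$ if and only if $\rho\le\theta$. ∎

## Appendix E: Proof of Theorem 6

**Part (a), upper bound.** We use the facet theorem of Reisner, Schütt and Werner (2001), with their parameter set to $1/4$. It gives constants $L_m,c_m$ with the following property. If a convex polytope $\Pi\subset\mathbb R^m$ with nonempty interior has $L\ge L_m$ facets, then for at least half of the facets, deleting that one facet inequality increases the volume by at most $c_mL^{-(m+1)/(m-1)}\operatorname{vol}(\Pi)$.

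Take an $\epsilon$-star of size $s\ge2$. Let $\Pi$ be the cube with the first $s-1$ half-spaces removed. It contains the last petal, so it has nonempty interior.

For $i<s$, the $i$th petal satisfies every inequality defining $\Pi$ except the $i$th. So the $i$th inequality defines its own facet, and deleting it adds volume more than $4^m\epsilon$. There are at most $2m$ other facets.

If $s-1>\max\{L_m,4m\}$, the theorem therefore applies to one of these $s-1$ facets. Since $\operatorname{vol}(\Pi)\le4^m$, we get $\epsilon\le c_m(s-1)^{-(m+1)/(m-1)}$. Hence $s_{\mathcal H}(\epsilon)=O(\epsilon^{-(m-1)/(m+1)})$.

**Part (a), lower bound.** For a unit vector $v$, let $h_v$ reject $\{x:\langle x,v\rangle>1\}$. Consider any countable cover of $\mathcal H$. By Baire's theorem on the sphere, one family $\mathcal F$ contains $h_v$ for a set of directions that is dense in a spherical cap. For small $\delta$, choose $\Omega(\delta^{-(m-1)})$ of these directions at mutual distance at least $\delta$.

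Among the chosen hypotheses, the petal of $h_v$ contains the cylinder

$$
\{(1+\xi)v+w:\ 0<\xi<\delta^2/4,\ \ w\perp v,\ \ |w|<\delta/4\}.
$$

Indeed, if $z=|v-v'|\ge\delta$, then

$$
\langle(1+\xi)v+w,\ v'\rangle\le1-z^2/2+\xi+|w|z\le1 .
$$

The cylinder has volume of order $\delta^{m+1}$. So $\kappa_\sigma(\mathcal F)<\infty$ forces $\sigma(m+1)\ge m-1$.

**Part (b).** Let $U$ have density proportional to $\psi(|x|-1)$ on the annulus $1<|x|<1.1$, where $\psi(\xi)=1/(\xi\log^2\xi)$. The function $\psi$ is integrable and decreasing on $(0,0.1)$.

On the cylinders above, $0<|x|-1\le\delta^2$. Each therefore has $U$-mass $\Omega(\delta^3\psi(\delta^2))=\Omega(\delta/\log^2\delta)$. There are $\Omega(1/\delta)$ of them, so no $\sigma<1$ is admissible.

**Part (c).** Among three intervals with a common point, one is covered by the other two. So the intervals containing a given rational have $s(0)\le2$. The space is countably star-finite, and Theorem 4(b) gives the upper bound. Suppose now that an algorithm attains $1/n$.

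*Step 1.* Choose disjoint intervals $I_1,I_2,\dots$ in $[0,1]$, and give each an affine coordinate ranging over $[0,4]$. Let $t_1,t_2,\dots$ be independent and uniform on $[1,2]$. Let $Q_t$ spread mass $2^{-j}$ uniformly over $[t_j,t_j+1]$ in $I_j$, for every $j$.

Fix $j$ and put $\xi=2^j/(4n)$, with $n$ large enough that $\xi\le1$. Pair $Q_t$ with the unknown density proportional to $(t_j-x)^{-1/2}$ on $(0,t_j)$ in $I_j$. This domain is realizable.

Accepting half of $[t_j-\xi,t_j]$ gives error at least $\sqrt\xi/6$, which is of order $n^{-1/2}$. So, on samples from $Q_t$, the algorithm rejects at least half of that interval with probability tending to $1$. By dominated convergence, this also holds on average over $t$.

*Step 2.* Replacing $t_j$ by $t_j+\xi$ changes the law of $t$ by $\xi=o(1)$ in total variation. It changes the sample law by at most $n2^{-j}\xi=1/4$. Hence, with probability at least $3/4-o(1)$ over $t$ and the run of the algorithm on $Q_t^n$, at least half of $[t_j,t_j+\xi]$ is rejected. This contributes at least $1/(8n)$ to $Q_t(B_{\hat h_n})$.

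*Step 3.* Fix $J$. By Markov's inequality, with probability at least $1/2-o(1)$, the event of Step 2 occurs for at least half of the indices $j\le J$. The reverse Fatou lemma gives

$$
\mathbb E_t\limsup_{n\to\infty}\Pr\big(nQ_t(B_{\hat h_n})\ge J/16\ \big|\ t\big)\ge\frac12 .
$$

For every $t$, however, $nQ_t(B_{\hat h_n})=O_p(1)$. By dominated convergence, the left side tends to $0$ as $J\to\infty$. This is a contradiction. ∎
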